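# Compressing the Densest k-Subgraph Problem in Parameterized Metric Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the $\Delta_\beta$-WEIGHTED DENSEST $k$-SUBGRAPH problem ($\Delta_\beta$-WD$k$S), we seek $k$ vertices of maximum total edge weight in a complete $n$-vertex graph satisfying the $\beta$-triangle inequality. A greedy algorithm has ratio $\frac1{2\beta}$, and ratio $n^{-1/4-\delta}$ is achievable with no assumption on the weights. We ask what lies between these guarantees, and show that the $\beta$-triangle inequality acts as a bound on the solution size. For fixed $\varepsilon$, a randomized reduction losing a factor $1-\varepsilon$ turns any instance into an unrestricted weighted instance with solution size $m=O(\beta\log^3(10\beta n/k))$ and $O(nm/k)$ vertices. Conversely, unrestricted unweighted instances with solution size at most $\beta$ reduce to $\Delta_\beta$-WD$k$S with constant loss. For $\beta\le n^b$ with $0<b<\frac12$, we obtain a randomized polynomial-time algorithm with ratio $\Omega(n^{-b(1-b)-\delta})$ for every fixed $\delta>0$. This improves both earlier guarantees, and the exponent is optimal under the Dense versus Random conjecture. For fixed $\beta>\frac12$, we obtain a randomized PTAS when $n/k\le2^{O(\sqrt{\log n})}$. Under the randomized Exponential Time Hypothesis, $\sqrt{\log n}$ cannot be replaced by $(\log n)^{1/2+\delta}$.**

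## I. INTRODUCTION

Community detection asks for a group of items that are pairwise strongly related. Facility dispersion and search diversification ask for items that are pairwise far apart. Both tasks lead to the following problem.

WEIGHTED DENSEST $k$-SUBGRAPH PROBLEM (WD$k$S)
**Input:** A complete graph $G=(V,E,w)$ with nonnegative edge weights, and an integer $2\le k\le |V|$.
**Output:** A set of $k$ vertices spanning the largest possible total weight.

The case of weights in $\{0,1\}$ is the DENSEST $k$-SUBGRAPH problem (D$k$S). For $\beta\ge\frac12$, the graph $G$ is *$\Delta_\beta$-metric* if $w(u,v)\le\beta(w(u,x)+w(x,v))$ for all distinct vertices $u,v,x$.

$\Delta_\beta$-WEIGHTED DENSEST $k$-SUBGRAPH PROBLEM ($\Delta_\beta$-WD$k$S)
**Input:** A number $\beta\ge\frac12$, a $\Delta_\beta$-metric graph $G$, and an integer $2\le k\le|V|$.
**Output:** An optimal solution of the WD$k$S instance $(G,k)$.

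**Known results.** For $\beta=1$, Hassin, Rubinstein and Tamir [17] obtained ratio $\frac12$ by repeatedly choosing a heaviest edge disjoint from those already chosen. Chang, Chen, Hung, Kao and Klasing [10] showed that this algorithm has ratio $\frac1{2\beta}$ on $\Delta_\beta$-metric graphs; see also Sydow [21]. They proved NP-hardness for every $\beta>\frac12$, and showed how to transfer algorithms from $\beta=1$ to $\beta<1$.

For constant $\beta\ge1$, the ratio $\frac1{2\beta}$ is optimal under the planted clique conjecture [14]. For $\beta=1$, Abboud, Cohen-Addad, Lee and Manurangsi [1] gave an approximation scheme with running time $n^{O(\log n/\varepsilon^4)}$. For arbitrary weights, Bhaskara *et al.* [5] achieve ratio $n^{-1/4-\delta}$ in polynomial time for every fixed $\delta>0$.

The purpose of the parameter $\beta$, in the theory of *stability of approximation* [8], is to grade all instances by difficulty. Every graph with positive weights is $\Delta_\beta$-metric for some $\beta$, so the approximability of $\Delta_\beta$-WD$k$S must pass from $\frac1{2\beta}$ to that of the unrestricted problem as $\beta$ grows. For $\beta=n^b$, the results above give the exponent $\min\{b,\frac14\}$, which suggests that the inequality is useless beyond $\beta=n^{1/4}$. We ask whether this is so, and more generally *which unrestricted instances a $\Delta_\beta$-metric graph can express*. To our knowledge, the question has not been studied.

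The answer is that, up to logarithmic factors, it expresses exactly the instances with solution size at most $\beta$ and the same value of $n/k$. In Section II, we embed these instances in $\Delta_\beta$-metric graphs and derive conditional lower bounds. In Section III, we prove our main result, a randomized reduction in the opposite direction that loses only a factor $1-\varepsilon$. In Section IV, we draw two consequences.

- For $\beta\le n^b$ and $b\le\frac12$, randomized polynomial time achieves the exponent $b(1-b)+\delta$. For example, at $\beta=n^{1/4}$ the ratio improves from about $n^{-1/4}$ to about $n^{-3/16}$. The exponent is optimal under the Dense versus Random conjecture.
- For fixed $\beta$ and $\varepsilon$, a randomized algorithm achieves ratio $1-\varepsilon$ in time $2^{O(\log^2(2n/k))}$ times a polynomial. For $\beta=1$, this improves on [1] whenever $k=n^{1-o(1)}$.

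Section V contains concluding remarks.

The reduction is based on vertex sampling, which goes back to [15], [3]. Those results give sample sizes that are higher powers of the inverse additive error. Sharper bounds are known for Max-Cut [6] and for testing large cliques [7]. We need a sample size nearly *linear* in $\beta$, since a quadratic bound would not improve the exponent $\min\{b,\frac14\}$. We also need to lift *every* solution of the sample, because we cannot control which one an approximation algorithm returns. Our proof combines the sampling argument behind margin bounds [20], the minimax argument of the dense model theorem [19], and repeated halving [18]. Forcing outliers into the solution is used in [1], and absorbing vertex weights into edges is used in [16].

We now fix notation. We write $w(C)$ for the total weight of the pairs inside $C$, and $w(v,C)=\sum_{u\in C}w(v,u)$. The optimum is $\mathrm{OPT}(G,k)$, and approximation ratios are at most $1$. A randomized algorithm must attain its ratio with constant probability, which can be amplified by repetition. All input numbers are rational, and $\log$ has base $2$.

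When the weights lie in $[0,1]$, we call them $a$. We then write $A$ for the symmetric weight matrix with zero diagonal, and $d(S)=2a(S)/|S|^2$. Finally, let
$$P(V,s)=\Big\{x\in[0,1]^V:\sum_v x_v=s\Big\},\qquad \varphi(p,r)=\frac{pr}{p+r},$$
with $\varphi(0,0)=0$. For $p,r\ge0$, the function $\varphi$ is nondecreasing and $1$-Lipschitz in each argument.

## II. HARDNESS

In this section, we reduce D$k$S to $\Delta_\beta$-WD$k$S while preserving $n/k$. We first record a form of pipage rounding [2].

**Lemma 1.** *Let the weights lie in $[0,1]$, and let $s$ be an integer. Given $x\in P(V,s)$, one can find in polynomial time a set $S$ of size $s$ with $2a(S)\ge x^TAx-s$.*

*Proof.* The function $f(x)=x^T(A+I)x$ is convex in each direction $e_u-e_v$, since its quadratic coefficient there is $2-2A_{uv}\ge0$. If $x$ is not integral, it has two fractional coordinates $u,v$. Move in the direction $\pm(e_u-e_v)$, without decreasing $f$, until one of them is integral. Repeating this gives a set $S$ with $2a(S)+s\ge f(x)\ge x^TAx$. □

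Let $(H,m)$ be a D$k$S instance with $N$ vertices and adjacency matrix $A$, and let $L\ge1$ be an integer. We apply the two-valued weighting of [10] to a blow-up of $H$. The graph $G$ has vertex set $V(H)\times\{1,\dots,L\}$. Copies of adjacent vertices are joined by weight $2\beta$, and all other pairs by weight $1$. Then $G$ is $\Delta_\beta$-metric. Put $n=NL$ and $k=mL$. Taking all copies of an optimal solution gives
$$\mathrm{OPT}(G,k)\ge\binom k2+(2\beta-1)L^2\,\mathrm{OPT}(H,m).\tag{1}$$

Given a $k$-set $C$ in $G$, let $x_v$ be the fraction of the copies of $v$ that lie in $C$. Then $x\in P(V(H),m)$ and $w(C)=\binom k2+(2\beta-1)L^2x^TAx/2$. Lemma 1 therefore finds an $m$-set $S$ in $H$ with
$$w(C)\le\binom k2+(2\beta-1)L^2\Big(a(S)+\frac m2\Big).\tag{2}$$

**Theorem 1.** *If $\beta\ge m$, then any $\alpha$-approximate solution of $(G,k)$ yields in polynomial time an $\frac\alpha4$-approximate solution of $(H,m)$.*

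*Proof.* If $H$ has at most $\lfloor m/2\rfloor$ edges, an optimal solution is immediate. Otherwise, covering any $\lfloor m/2\rfloor$ edges gives an $m$-set $S_0$ with $a(S_0)\ge m/3$. By (1), (2) and $2\beta-1\ge m$,
$$\alpha\,\mathrm{OPT}(H,m)\le\frac{m^2}{2(2\beta-1)}+a(S)+\frac m2\le a(S)+3a(S_0).$$
Return the better of $S$ and $S_0$. □

We use the following case of the Dense versus Random conjecture [11], [12, Conjecture 1.4], taken against randomized algorithms.

**Conjecture 1.** *Fix $0<\theta\le\frac12$ and a sufficiently small $\gamma>0$, and let $m=\lfloor N^\theta\rfloor$. No polynomial-time algorithm distinguishes with high probability between $G(N,N^{-\theta})$ and an arbitrary $N$-vertex graph that has an $m$-vertex subgraph of average degree at least $m^{1-\theta-\gamma}$.*

**Theorem 2.** *Fix $b,\delta>0$ and $0<\kappa<1$. Put $p=\min\{b,\kappa\}$ and $r=1-\kappa$, and suppose that $p\le r$. Under Conjecture 1, no randomized polynomial-time algorithm has ratio $n^{-\varphi(p,r)+\delta}$ on the instances with $\beta\le n^b$ and $k=\Theta(n^\kappa)$.*

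*Proof.* Put $\theta=p/(p+r)\le\frac12$. Given an input $(H,m)$ of Conjecture 1, construct $G$ with $\beta=m$ and $L=\lceil N^{1/(p+r)-1}\rceil$. Then $n=\Theta(N^{1/(p+r)})$, $\beta\le n^p\le n^b$ and $k=\Theta(n^\kappa)$. Moreover, $n^{\varphi(p,r)}=\Theta(N^{\theta(1-\theta)})$.

In the dense case, $\mathrm{OPT}(H,m)=\Omega(mN^{\theta(1-\theta)-\gamma})$. The supposed algorithm and Theorem 1 would find an $m$-set with $\Omega(mN^{\delta-\gamma})$ edges.

In the random case, a fixed $m$-set spans at most $m/2$ edges in expectation. By the Chernoff bound, it spans at least $3m\log N$ edges with probability at most $N^{-3m}$. With high probability, none of the at most $N^m$ sets does so. Choosing $\gamma<\delta$ separates the two cases. □

**Theorem 3.** *Fix $\beta>\frac12$ and $\delta>0$. Under the Exponential Time Hypothesis (ETH), $\Delta_\beta$-WD$k$S has no PTAS on the instances with $n/k\le2^{(\log n)^{1/2+\delta}}$. Under randomized ETH, it has no randomized PTAS on them.*

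*Proof.* Braverman *et al.* [9] proved the following for some constant $\varepsilon_0>0$. Under ETH, time $N^{\tilde\Omega(\log N)}$ is needed to distinguish $\mathrm{OPT}(H,m)=\binom m2$ from $\mathrm{OPT}(H,m)\le(1-\varepsilon_0)\binom m2$. Their reduction is deterministic, so it also applies to randomized algorithms under randomized ETH.

We may assume that $m\ge1+2/\varepsilon_0$ and $\delta\le\frac12$. Construct $G$ with $L=\lceil2^{(\log N)^{2/(1+2\delta)}}\rceil$. Then $n/k\le N\le2^{(\log n)^{1/2+\delta}}$.

We have $\frac m2\le\frac{\varepsilon_0}2\binom m2$ and $\binom k2\le2L^2\binom m2$. By (1) and (2), the optimum of $G$ in the second case is at most $1-\varepsilon_0\frac{2\beta-1}{4\beta+2}$ times the lower bound (1) in the first case. A PTAS would distinguish the cases in time $n^{O(1)}=2^{O((\log N)^{2/(1+2\delta)})}$, a contradiction. □

## III. USING WD$k$S APPROXIMATION ALGORITHMS FOR $\Delta_\beta$-WD$k$S

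In this section, we prove the converse of Theorem 1.

**Theorem 4.** *There is an absolute constant $c$ with the following property. Let $0<\varepsilon\le\frac1{10}$, and let $(G,k)$ be a $\Delta_\beta$-WD$k$S instance with $n$ vertices and $k\ge c/\varepsilon$. A randomized polynomial-time algorithm constructs a WD$k$S instance $(H,m)$ with $N$ vertices and weights in $[0,1]$, where*
$$m\le\min\Big\{k,\ \frac{c\beta}{\varepsilon^5}\ln^3\frac{\beta n}{\varepsilon k}\Big\},\qquad N\le\min\Big\{n,\ \frac{6nm}k\Big\}.$$
*With probability at least $\frac23$, the following holds for all $0<\alpha\le1$. Every $m$-set $T$ in $H$ with*
$$a(T)\ge\alpha\,\mathrm{OPT}(H,m)-\frac{\varepsilon^2m^2}{c\beta}$$
*can be converted in polynomial time into a $k$-set of weight at least $(1-\varepsilon)\alpha\,\mathrm{OPT}(G,k)$.*

The degrees of the polynomials do not depend on $\beta$ or $\varepsilon$. If $k<c/\varepsilon$, exhaustive search solves the instance in time $n^{O(1/\varepsilon)}$.

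The next three lemmas concern arbitrary weights in $[0,1]$. For $g\in\mathbb R^V$, we write $\{g\ge\lambda\}$ for the set $\{v:g_v\ge\lambda\}$. The first lemma says that a random half of the vertices does not over-represent any level set of any weighted degree function.

**Lemma 2.** *Let $n=|V|\ge2$, let $V$ be partitioned into pairs, and let $U$ contain one vertex from each pair, chosen uniformly and independently. Let $0<\eta\le\frac12$. With probability at least $1-1/n$, every probability vector $y$ on $V$ and every $0<\lambda\le1$ satisfy*
$$|U\cap\{Ay\ge\lambda\}|\le\frac{1+\eta}2\,|\{Ay\ge(1-\eta)\lambda\}|+\frac{50\ln^2n}{\eta^3\lambda}.\tag{3}$$

*Proof.* For $z\in V^s$, let $g^z$ be the average of the columns $z_1,\dots,z_s$ of $A$. Let $\mathcal K_s$ be the family of nonempty sets $\{g^z\ge\tau\}$ with $z\in V^s$ and $\tau\in\mathbb R$. Each $z$ gives at most $n$ sets, so $|\mathcal K_s|\le n^{s+1}$.

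For a fixed set $K$, the variable $X=|U\cap K|$ is a sum of independent indicators with mean $\mu=|K|/2$. Hence $\mathbb E(1+\eta)^X\le e^{\eta\mu}\le(1+\eta)^{(1+\eta)\mu}$. By Markov's inequality, $\Pr[X\ge(1+\eta)\mu+h]\le(1+\eta)^{-h}$. Put $h_s=(2s+2)\ln n/\ln(1+\eta)$. Except with probability $\sum_{s\ge1}n^{-(s+1)}\le1/n$, we have
$$|U\cap K|\le\frac{1+\eta}2|K|+h_s\quad\text{for all }s\ge1\text{ and }K\in\mathcal K_s.\tag{4}$$

Assume (4), and fix $y$ and $\lambda$. Put $g=Ay$, $\ell=\ln n/(\eta^2\lambda)>2$ and $s=\lceil16\ell\rceil$. Draw $z_1,\dots,z_s$ independently from $y$, and let $K=\{g^z\ge(1-\eta/2)\lambda\}$. Each $g^z_v$ is an average of $s$ independent variables in $[0,1]$ with mean $g_v$.

If $g_v\ge\lambda$, the Chernoff bound gives $\Pr[v\notin K]\le e^{-\eta^2\lambda s/8}\le n^{-2}$. If $g_v<(1-\eta)\lambda$, Bernstein's inequality gives the same bound on $\Pr[v\in K]$. Thus some choice of $z$ satisfies
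$$\{g\ge\lambda\}\subseteq K\subseteq\{g\ge(1-\eta)\lambda\}.$$
Since $2s+2\le34\ell$ and $\ln(1+\eta)\ge0.8\eta$, we have $h_s\le50\ell\ln n/\eta$. Now (3) follows from (4), or is trivial if $K$ is empty. □

The next lemma lifts a solution $T$ from $U$ to $V$. The lifted set need not contain any vertex of $T$. It is obtained by rounding a fractional solution that *every* vertex sees almost as heavily as it sees $T$.

**Lemma 3.** *Suppose that $U$ satisfies the conclusion of Lemma 2. Given $T\subseteq U$ of size $t\ge1$, one can find in polynomial time a set $S\subseteq V$ of size $2t$ with*
$$d(S)\ge(1-4\eta)\,d(T)-\frac{105\ln^3n}{\eta^3t}.$$

*Proof.* Choose an integer $D$ between $51\ln^3n/\eta^3$ and $52\ln^3n/\eta^3$. We claim that the following linear system is feasible, where the inequality is coordinatewise:
$$x\in P(V,2t),\qquad\tfrac12Ax\ge(1-2\eta)A\mathbf 1_T-D\mathbf 1.\tag{5}$$

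Fix a probability vector $y$, and put $g=Ay\in[0,1]^V$. The sum of the $2t$ largest coordinates of $g$ is
$$J:=\max_{x\in P(V,2t)}g^Tx=\int_0^1\min\{2t,|\{g\ge\lambda\}|\}\,d\lambda.$$
By (3),
$$\begin{aligned}
g^T\mathbf 1_T&\le\frac tn+\int_{1/n}^1\min\{t,|U\cap\{g\ge\lambda\}|\}\,d\lambda\\
&\le\frac tn+\frac{1+\eta}2\int_{1/n}^1\min\{2t,|\{g\ge(1-\eta)\lambda\}|\}\,d\lambda+\frac{50\ln^3n}{\eta^3}\\
&\le\frac{1+\eta}{1-\eta}\cdot\frac J2+D.
\end{aligned}$$
Thus $J/2\ge(1-2\eta)g^T\mathbf 1_T-D$. As $A$ is symmetric, this says that
$$\min_y\ \max_{x\in P(V,2t)}\ y^T\big(\tfrac12Ax-(1-2\eta)A\mathbf 1_T+D\mathbf 1\big)\ge0.$$
By the minimax theorem, a single $x$ works for all $y$. This proves the claim.

Find a solution $x$ of (5) by linear programming. Taking the inner product of (5) first with $x/2$ and then with $\mathbf 1_T$ gives
$$\tfrac14x^TAx\ge(1-2\eta)\,\tfrac12x^TA\mathbf 1_T-Dt\ge(1-2\eta)^2\,2a(T)-2Dt.$$
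Divide by $t^2$ and apply Lemma 1. The resulting set satisfies $d(S)\ge(1-4\eta)d(T)-(2D+\frac12)/t$. □

We now halve repeatedly. The errors decrease geometrically with the size of the graph, so the total error depends only on the size of the final sample.

**Lemma 4.** *Let $(G',k)$ be a WD$k$S instance with $n$ vertices and weights in $[0,1]$. Let $0<\eta,q\le\frac1{50}$, and put $\Lambda=\ln\frac n{\eta qk}$. A randomized polynomial-time algorithm constructs an instance $(H,m)$ with $N$ vertices and weights in $[0,1]$, and an integer $L\ge1$, such that*
$$Lm\le k,\qquad m=O\Big(\frac{\Lambda^3}{q\eta^4}\Big),\qquad N\le\min\Big\{n,\frac{3nm}k\Big\}.$$
*With probability at least $\frac23$, both of the following hold.*

*(a) $L^2\,\mathrm{OPT}(H,m)\ge(1-4\eta)\,\mathrm{OPT}(G',k)-2\eta qk^2$.*

*(b) Every $m$-set $T$ in $H$ can be converted in polynomial time into a $k$-set $S$ in $G'$ with $a(S)\ge(1-32\eta)L^2a(T)-\eta qk^2$.*

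*Proof.* Let $c_1$ be a large absolute constant, and choose an integer $m_0$ between $c_1\Lambda^3/(q\eta^4)$ and twice that value. If $k<2m_0$, take $(H,m)=(G',k)$ and $L=1$. Otherwise choose $L=2^i$ with $m_0\le k/L<2m_0$, and put $m=\lfloor k/L\rfloor$ and $N=\lceil n/L\rceil$. Then $m\le N\le3nm/k$.

Add vertices incident only to zero weights, obtaining a vertex set $V_i$ of size $NL$. Split it into $N$ blocks of size $L$. For $j=i-1,\dots,0$, pair up the vertices of $V_{j+1}$ within each block by a fixed rule, and form $V_j$ by keeping a random vertex of each pair. Let $H$ be the graph induced by $V_0$. It contains one uniformly random vertex from each block, independently over the blocks.

*Part (b).* Put $\eta_j=\eta2^{-\lfloor j/4\rfloor}$, so that $\sum_j\eta_j\le8\eta$. Conditionally on $V_{j+1}$, apply Lemma 2 to $V_j\subseteq V_{j+1}$ with parameter $\eta_j$. All applications succeed except with probability $\sum_j1/(2^{j+1}N)\le1/N$.

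Starting from $T$, apply Lemma 3 at each level. We obtain a set $S\subseteq V_i$ of size $Lm$ with $d(S)\ge(1-32\eta)d(T)-\xi$, where
$$\xi=\sum_{j=0}^{i-1}\frac{105\ln^3(2^{j+1}N)}{\eta_j^3\,2^jm}\le\frac{105}{\eta^3m}\sum_{j\ge0}\frac{(\ln(2N)+j)^3}{2^{j/4}}=O\Big(\frac{\ln^3(2N)}{\eta^3m}\Big).$$
Since $\ln(2N)=O(\Lambda+\ln c_1)$ and $m\ge m_0$, we have $\xi\le\eta q$ for large enough $c_1$. Multiplying by $(Lm)^2/2$ gives the inequality in (b). Finally, delete the added vertices from $S$ and extend it to a $k$-set of $G'$. This does not decrease its weight.

*Part (a).* Let $S^*$ be optimal for $(G',k)$, and put $T_0=S^*\cap V_0$. At most $kL/2$ pairs of $S^*$ lie inside a block. Hence
$$\mu:=\mathbb E\,a(T_0)\ge\frac{a(S^*)-kL/2}{L^2}.$$
For a pair $e\subseteq S^*$ that meets two blocks, let $Y_e$ be the indicator of $e\subseteq V_0$. If $e$ and $f$ are disjoint, then $Y_e$ and $Y_f$ are independent or have product zero. Each $e$ shares exactly one vertex with at most $2k$ pairs $f$, and for these $\mathbb EY_eY_f\le L^{-3}$. Therefore $\operatorname{Var}a(T_0)\le\mu(1+2k/L)\le5m\mu$. By Chebyshev's inequality,
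$$\Pr\big[a(T_0)<(1-\eta)\mu-\eta qm^2\big]\le\frac{5m\mu}{\eta^2(\mu+qm^2)^2}\le\frac5{4\eta^2qm}.$$
Also, $|T_0|$ is a sum of independent indicators with mean less than $m+1$. Hence $\Pr[|T_0|>(1+\eta)m]\le(m+1)/(\eta m-1)^2$. For large $c_1$, these two probabilities and $1/N$ sum to at most $\frac13$.

Suppose that neither event occurs. If $|T_0|\le m$, extend $T_0$ to an $m$-set. Otherwise, a random $m$-subset of $T_0$ contains each pair with probability at least $(1-\eta)(1-2\eta)$. In both cases,
$$\mathrm{OPT}(H,m)\ge(1-3\eta)a(T_0)\ge(1-4\eta)\mu-\eta qm^2.$$
Multiply by $L^2$ and use $kL\le k^2/m\le\eta qk^2$ to obtain (a). □

The weights of a $\Delta_\beta$-metric graph may vary over an arbitrarily large range. Algorithm 1 forces a few vertices into the solution, after which the additive errors of Lemma 4 are negligible. This is the only step that uses the $\beta$-triangle inequality.

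---
**Algorithm 1** Compression and lifting for $\Delta_\beta$-WD$k$S

1. Put $\eta=1/\lceil50/\varepsilon\rceil$, $h=\lfloor\eta k\rfloor$, $k'=k-3h$ and $q=\eta/(36\beta)$.
2. Repeat $h$ times: choose a heaviest edge disjoint from those already chosen. Let $M$ be the set of their endpoints.
3. Let $M'$ consist of $h$ vertices $v\notin M$ with the largest values of $w(v,M)$. Put $F=M\cup M'$.
4. Let $C_0$ be any $k$-set containing $F$. Put $B=w(C_0)$ and $Z=B/(qk^2)$. If $B=0$, return $C_0$.
5. For distinct $u,v\notin F$, put $w'(u,v)=w(u,v)+\dfrac{w(u,F)+w(v,F)}{k'-1}$. Let $G'$ be the graph on $V\setminus F$ with weights $a=w'/Z$.
6. Apply Lemma 4 to $(G',k')$ to obtain $(H,m)$.
7. Given a solution $T$ of $(H,m)$, convert it into a $k'$-set $S$ by Lemma 4(b). Return the heavier of $F\cup S$ and $C_0$. If a linear system (5) is infeasible, return $C_0$.
---

*Proof of Theorem 4.* For large $c$, we have $h\ge\eta k/2$ and $k'-1\ge k/2$.

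We first show that $w'\le Z$. Let $W$ be the weight of the last edge chosen in Step 2. Every edge with both ends outside $M$ has weight at most $W$. For $v\notin M$, applying the $\beta$-triangle inequality to each chosen edge gives $w(v,M)\ge hW/\beta$. Thus $B\ge(k-2h)hW/\beta$, and so
$$W\le\frac{4\beta B}{\eta k^2}.$$
For $v\notin F$, the choice of $M'$ gives $h\,w(v,M)\le\sum_{u\in M'}w(u,M)\le B$. Also $w(v,M')\le hW$. Since $\beta\ge\frac12$,
$$w(v,F)\le\frac{2B}{\eta k}+\frac{4\beta B}k\le\frac{8\beta B}{\eta k}.$$
Consequently $w'(u,v)\le(4+32)\beta B/(\eta k^2)=Z$.

Next, we bound the cost of forcing $F$. Every $k'$-set $S\subseteq V\setminus F$ satisfies $w(F\cup S)=w(F)+w'(S)$. Let $\mathrm{OPT}'$ be the maximum of $w'(S)$ over these sets. Let $C^*$ be optimal for $(G,k)$, and choose a random $k'$-subset $S$ of $C^*\setminus F$. Each pair of $C^*$ lies in $F\cup S$ with probability at least
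$$\frac{k'(k'-1)}{k(k-1)}\ge(1-3\eta)(1-6\eta).$$
Hence
$$w(F)+\mathrm{OPT}'\ge(1-9\eta)\,\mathrm{OPT}(G,k).\tag{6}$$

If $B=0$, then $w(F)=\mathrm{OPT}'=0$. By (6) every solution is optimal, and any trivial instance $(H,m)$ will do. Otherwise, $G'$ has weights in $[0,1]$ and Lemma 4 applies. The bounds on $m$ and $N$ follow from $q=\Theta(\varepsilon/\beta)$ and $k'\ge k/2$.

Suppose that (a) and (b) hold, and let $T$ be as in the theorem. For large $c$, we have $a(T)\ge\alpha\,\mathrm{OPT}(H,m)-\eta qm^2$. By (a) and $Lm\le k$,
$$L^2a(T)\ge\alpha(1-4\eta)\,\mathrm{OPT}'/Z-3\eta qk^2.$$
By (b) and $Zqk^2=B$, we get $w'(S)\ge\alpha(1-36\eta)\,\mathrm{OPT}'-4\eta B$. Together with (6), this gives
$$w(F\cup S)\ge\alpha(1-45\eta)\,\mathrm{OPT}(G,k)-4\eta B.$$
The returned weight $Y$ is at least $B$, so $(1+4\eta)Y\ge\alpha(1-45\eta)\,\mathrm{OPT}(G,k)$. Therefore $Y\ge(1-49\eta)\alpha\,\mathrm{OPT}(G,k)\ge(1-\varepsilon)\alpha\,\mathrm{OPT}(G,k)$. □

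**Remark 1.** *Bucketing the weights reduces WD$k$S to D$k$S with a logarithmic loss [5, Section 2]. Thus, for $2\le\beta\le k$, Theorems 1 and 4 identify $\Delta_\beta$-WD$k$S with parameters $(n,k)$ and D$k$S with parameters $(n\beta/k,\beta)$, up to polylogarithmic factors in the parameters and the ratio. This equivalence uses no complexity assumption.*

## IV. APPROXIMATION ALGORITHMS FOR $\Delta_\beta$-WD$k$S

In this section, we run two known algorithms on the compressed instance.

**Lemma 5** ([5]; stated in this form in [13, Section 1]). *For every fixed $\delta>0$, D$k$S with $N$ vertices and solution size $m=N^\theta$ can be approximated within a factor $\Omega(N^{-\theta(1-\theta)-\delta})$ in time $N^{O(1/\delta)}$.*

By bucketing, the same guarantee holds for WD$k$S.

**Lemma 6** ([4]; see [1, Theorem 7]). *For WD$k$S with $N$ vertices, solution size $m$ and weights in $[0,1]$, a solution within an additive error $\gamma\binom m2$ of the optimum can be found in time $N^{O(\log N/\gamma^2)}$.*

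**Theorem 5.** *For every fixed $\delta>0$, there is a randomized polynomial-time algorithm for $\Delta_\beta$-WD$k$S, with $\beta$ part of the input, whose ratio is $\Omega(n^{-\varphi(p,r)-\delta})$, where*
$$p=\log_n\min\{k,2\beta\},\qquad r=\log_n(n/k).$$

*Proof.* If $k<10c$, any $k$-set containing a heaviest edge has constant ratio. Otherwise apply Theorem 4 with $\varepsilon=\frac1{10}$. We have $m=O(\min\{k,2\beta\}\log^3n)$: use $m\le k$ if $2\beta\ge k$, and the second bound on $m$ otherwise. Also $N/m\le6n/k$ and $N\le n$. Writing $m=N^\theta$, we obtain
$$\log_nN^{\theta(1-\theta)}=\varphi\Big(\log_nm,\ \log_n\frac Nm\Big)\le\varphi(p,r)+O\Big(\frac{\log\log n}{\log n}\Big).$$
Apply Lemma 5 to $(H,m)$ with $\delta/2$ in place of $\delta$, and lift the solution by Theorem 4. □

**Corollary 1.** *Fix $0<b\le\frac12$ and $\delta>0$. On the instances with $\beta\le n^b$ and arbitrary $k$, ratio $\Omega(n^{-b(1-b)-\delta})$ is achievable in randomized polynomial time. Under Conjecture 1, ratio $n^{-b(1-b)+\delta}$ is not.*

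*Proof.* Since $p+r\le1$ and $p\le b+\log_n2$, we have
$$\varphi(p,r)\le\varphi(p,1-p)=p(1-p)\le b(1-b)+\log_n2.$$
The algorithm is that of Theorem 5. The lower bound is Theorem 2 with $\kappa=b$. □

**Remark 2.** *For every $0<b<\frac12$, we have $b(1-b)<\min\{b,\frac14\}$. The gain also holds when $k$ is prescribed. For $\beta=n^b$ and $k=n^\kappa$ with $0<b<\kappa<1$, the earlier exponents are $b$ and $\kappa(1-\kappa)$, and $\varphi(b,1-\kappa)$ is strictly smaller than both.*

Theorem 5 is useful when $\beta$ is polynomially large. For constant $\beta$, we use the fact that Theorem 4 loses only a factor $1-\varepsilon$.

**Theorem 6.** *For fixed $\beta\ge\frac12$ and $\varepsilon>0$, a randomized algorithm approximates $\Delta_\beta$-WD$k$S within a factor $1-\varepsilon$ in time $2^{O(\log^2(2n/k))}$ times a polynomial in the input size. In particular, there is a randomized PTAS for the instances with $n/k\le2^{O(\sqrt{\log n})}$.*

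*Proof.* Assume $\varepsilon\le\frac1{10}$, and put $R=n/k$. If $k<c/\varepsilon$, then $n=O(R)$, and exhaustive search examines $(2R)^{O(1)}$ sets. Otherwise Theorem 4 gives an instance with $N=O(R\log^3(2R))$. Apply Lemma 6 to it with $\gamma=\varepsilon^2/(c\beta)$. This takes time $N^{O(\log N)}=2^{O(\log^2(2R))}$, up to a polynomial factor. The solution satisfies the hypothesis of Theorem 4 with $\alpha=1$. □

## V. CONCLUDING REMARKS

We have shown that the $\beta$-triangle inequality allows $k$ to be reduced to about $\beta$ while $n/k$ grows by at most a constant factor. Under the Dense versus Random conjecture, the best polynomial-time exponent for $\beta=n^b$ is therefore $b(1-b)$ for $b\le\frac12$ and $\frac14$ for $b\ge\frac12$. The inequality remains useful up to $\beta=\sqrt n$. For fixed $\beta>\frac12$, Theorems 3 and 6 place the threshold for a randomized PTAS at $\log(n/k)=(\log n)^{1/2+o(1)}$, assuming randomized ETH.

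Three questions remain. For prescribed $k$, our lower bound matches Theorem 5 only when $\min\{k,\beta\}\le n/k$. By Remark 1, the other case amounts to D$k$S with solution size above the square root of the number of vertices. We also do not know whether Theorem 4 can be derandomized, or whether its factor $\ln^3$ can be reduced to a single logarithm.
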